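\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\M}{{\cal M}}
\newcommand{\PP}{{\cal P}}
\newcommand{\Pa}{{\bf Pa}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Identification of Gaussian Directed Graphical Models with Feedback
and the Unique Factorization of Random Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Under a normal-Wishart prior, the local parameters of a complete
Gaussian DAG model are independent in every ordering of the variables,
and data cannot orient the arcs. We show that for three broad classes
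of priors the opposite happens: parameter independence identifies the
structural equations, even when the graph is dense and has feedback
cycles. The classes are all priors with light tails, priors with
non-normal coefficients of arbitrary tails and independent variances
having finite moments, and an open dense set of priors. Two models
with equal marginal likelihoods, one of them in such a class, have the
same equations with the same distributions. No instruments, invariant
coefficients, non-Gaussian noise, or faithfulness conditions are used.
The main tool is a unique factorization theorem. Let $q_1,\ldots,q_k$
be independent random vectors with $\E\exp(|q_i|^{2+\epsilon})<\infty$,
none of them confined to a two-dimensional subspace. Then the
distribution of $\sum_i q_iq_i'$ determines $k$ and the distribution
of every $q_iq_i'$, however large $k$ is. The theorem fails for
$\epsilon=0$ and it fails in two dimensions.
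\end{abstract}

\section{Introduction} \label{sec:intro}

A {\em Gaussian directed graphical model} $\M$ for the variables
$X_1,\ldots,X_n$ has three components. The first is a structure, which
is a directed graph without self-loops. We write $\Pa_i$ for the
parents of node $i$ and call $\{i\}\cup\Pa_i$ its {\em family}.
Directed cycles, including those of length two, are allowed. The
second component is the system of equations
\begin{equation} \label{eq:sem}
X_i = m_i+\sum_{j\in\Pa_i} b_{ji}X_j+\sqrt{v_i}\,\varepsilon_i,
\qquad i=1,\ldots,n,
\end{equation}
where the $\varepsilon_i$ are independent standard normal variables.
The third is a prior for the local parameters $\theta_i=(m_i,b_i,v_i)$,
where $b_i=(b_{ji})_{j\in\Pa_i}$. Given a random sample $d$ of $N$
complete cases, models are compared through the marginal likelihood
$p(d|\M)$, which is the prior expectation of the likelihood.

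For fixed parameter values, data say little about the equations. If we
divide the $i$-th equation by $\sqrt{v_i}$ and recombine the equations
by any orthogonal matrix, we get a new system with the same normal
distribution. The traditional reason for regarding one of these
systems as the structural one is that its equations are autonomous:
each can change separately from the others (Haavelmo, 1944). Suppose
that data come from many environments, and that the prior describes
how the parameters vary among them. A natural form of autonomy is then
the independence of $\theta_1,\ldots,\theta_n$, which Spiegelhalter and
Lauritzen (1990) introduced for directed acyclic graphical (DAG) models
and which is known as {\em global parameter independence}. We ask
whether this property suffices to single out the system.

Geiger and Heckerman (2002) found that it need not. Under a
normal-Wishart prior, global parameter independence holds for all $n!$
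complete DAG models at once, and these models have the same marginal
likelihood. They also proved that, for $n\ge3$, no other pdf has this
property. Their characterization suggests that the ambiguity is
exceptional. It assumes independence in every ordering, however, and
so does not compare two given models. It also rests on the one-to-one
correspondence between the parameters of a complete DAG model and the
mean and precision matrix of the data. With feedback there is no such
correspondence. A system can have $n^2+n$ parameters, whereas its
normal distribution has only $n(n+3)/2$, so the $\theta_i$ cannot be
computed in any environment.

Later uses of independent mechanisms for identification, as far as we
know, also concern acyclic structures. Ghassami, Kiyavash, Huang, and
Zhang (2018) orient arcs in linear systems from independent changes
across domains. Huang, Zhang, Gong, and Glymour (2019) prove
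identifiability for acyclic systems with autoregressive coefficients
and fixed noise variances. Guo, T\'oth, Sch\"olkopf, and Husz\'ar
(2023) identify a DAG from the conditional independences of
exchangeable data, which requires a faithfulness condition. Dhir,
Power, and van der Wilk (2024) show that two bivariate causal models
have equal marginal likelihoods only if the prior factorizes in both
directions. The known results for feedback draw on other sources of
information: non-Gaussian noise (Lacerda, Spirtes, Ramsey, and Hoyer,
2008), coefficients that stay fixed while the noise changes (Rigobon,
2003; Rothenh\"ausler, Heinze, Peters, and Meinshausen, 2015), or
instruments (Masten, 2018).

One ambiguity is unavoidable. An equation can be solved for any
variable that appears in it. We call $\M^*$ a {\em relabeling} of $\M$
if it is obtained by solving each equation of $\M$ for a variable in
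its family, a different variable for each equation, and carrying the
prior along. The same ambiguity appears in Lacerda et al.\ (2008). We
show that, under any one of three conditions, there is no other.

\vspace{1ex}
\noindent{\bf Theorem}
{\em Let $\M$ and $\M^*$ be Gaussian directed graphical models whose
priors satisfy global parameter independence and give $(m_i,b_i)$ a pdf
conditionally on $v_i$. Suppose that $\M$ has one of the following
properties.
\begin{itemize}
\item[(a)] For some $\epsilon>0$ and every $i$,
$\E\exp\{[(1+m_i^2+|b_i|^2)/v_i]^{1+\epsilon}\}<\infty$.
\item[(b)] For every node $i$ that has a parent, $v_i$ has finite
moments of all orders and is independent of $(m_i,b_i)$, and no nonzero
linear combination of the entries of $(m_i,b_i)$ is normal.
\item[(c)] For every node $i$ that has a parent, the pdf of $\theta_i$
lies in a certain set, defined in Section~\ref{sec:heavy}, which is
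open and dense in total variation.
\end{itemize}
If, for one sample size $N\ge n+1$, $p(d|\M)=p(d|\M^*)$ on a set of
samples of positive Lebesgue measure, then $\M^*$ is a relabeling of
$\M$. If, moreover, $\M$ is acyclic, then the two models have the same
structure and the same prior.}
\vspace{1ex}

Condition (a) holds whenever the coefficients and intercepts are
bounded and the variances are bounded away from zero. Condition (b)
allows the coefficients to have arbitrary tails. The rival model $\M^*$
need not satisfy any of the three conditions, and either structure may
contain all $n(n-1)$ arcs.

The paper proceeds in five steps. We reduce the problem to the
factorization of a sum of independent rank-one matrices
(Section~\ref{sec:reduction}). We show that a summand is determined by
the zeros of its Laplace transform near one point, provided that the
gradient there has rank at least three (Section~\ref{sec:zeros}). We
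show that light tails force such a zero to exist, which gives the
unique factorization theorem (Section~\ref{sec:light} and the
appendix). We find such zeros for heavy-tailed distributions
(Section~\ref{sec:heavy}). Finally, we prove the theorem above, and a
version of it for known means (Section~\ref{sec:ident}).

The closest probabilistic results known to us are L\'evy's (1948)
theorem that a Wishart matrix of rank one is indecomposable, and its
extension by Shanbhag (1974). These say that one summand cannot be
split further. They do not imply that a sum has only one splitting, and
in the Wishart case it has many.

\section{From Marginal Likelihoods to Sums of Rank-One Matrices}
\label{sec:reduction}

We make two assumptions about the prior of each model.

\begin{assumption}[Global parameter independence] \label{ass:ind}
The local parameters $\theta_1,\ldots,\theta_n$ are mutually
independent.
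\end{assumption}

\begin{assumption}[Nondegeneracy] \label{ass:pdf}
For every $i$, the conditional distribution of $(m_i,b_i)$ given $v_i$
has a pdf.
\end{assumption}

Assumption~\ref{ass:pdf} holds when $\theta_i$ has a pdf, and it also
allows $v_i$ to be constant. The determinant of the system
(\ref{eq:sem}) is a polynomial in the $b_{ji}$ that equals one at the
origin. It is therefore almost surely nonzero, and the system defines a
normal distribution with some mean $\mu$ and precision matrix $W$.

Let $e_0,\ldots,e_n$ be the standard basis of $\R^{n+1}$, and let a
prime denote transposition. We represent the $i$-th equation by the
vector
\begin{equation} \label{eq:q}
q_i=v_i^{-1/2}\Big(e_i-m_ie_0-\sum_{j\in\Pa_i}b_{ji}e_j\Big),
\end{equation}
so that it reads $(1,X_1,\ldots,X_n)\,q_i=\varepsilon_i$. The matrix
$q_iq_i'$ and the parameter $\theta_i$ determine each other. Comparing
two expressions for $\sum_i\varepsilon_i^2$ gives
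\begin{equation} \label{eq:K}
K:=\sum_{i=1}^n q_iq_i'=
\left(\begin{array}{cc}\mu'W\mu&-\mu'W\\-W\mu&W\end{array}\right).
\end{equation}
Quantities that belong to $\M^*$ carry a star, and $\eqd$ denotes
equality in distribution.

\begin{lemma} \label{lem:ml}
If $N\ge n+1$ and $p(d|\M)=p(d|\M^*)$ on a set of samples of positive
Lebesgue measure, then $K\eqd K^*$. Conversely, if $K\eqd K^*$, then
the marginal likelihoods are equal for all samples.
\end{lemma}

\Proof
For $d=(x_1,\ldots,x_N)$, put $u=\sum_l x_l$ and $U=\sum_l x_lx_l'$.
Then
\[
p(d|\M)=(2\pi)^{-nN/2}\,
\E\Big[|W|^{N/2}e^{-N\mu'W\mu/2}\;e^{u'W\mu-\tr(UW)/2}\Big].
\]
This proves the converse. As a function of $(u,U)$, the right side is
the Laplace transform of the distribution of $(W\mu,W)$, reweighted by
a positive function that does not depend on the model. On the convex
open set where $U-uu'/N$ is positive definite, the integrand is a
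bounded function of $(\mu,W)$, so the transform is finite and analytic.
Since $N\ge n+1$, almost every sample is mapped into this set, and the
map $d\mapsto(u,U)$ is a submersion there. Hence the two transforms
agree on a set of positive measure, and so on the whole open set.
Uniqueness of Laplace transforms completes the proof. \qed

\vspace{1ex}
Under Assumption~\ref{ass:ind}, the matrix $K$ is a sum of independent
matrices of rank one. We must therefore decide when the distribution of
such a sum determines the distributions of its terms. Two examples show
that it does not always do so.

The first is the normal-Wishart prior. By Theorem 5 of Geiger and
Heckerman (2002), every ordering of the variables gives a
decomposition (\ref{eq:K}) of the same $K$ into independent terms, and
these decompositions differ. The hyperparameters can be chosen so that
$\E\exp(\tr K)<\infty$, and then $\E\exp(|q_i|^2)<\infty$ for all $i$.

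The second example is bounded and two-dimensional. If $\sigma$ is a
random sign, then the pair of vectors $(1,\sigma)'$, $(\sqrt3,0)'$ and
the pair $(2,\sigma/2)'$, $(0,\sqrt3/2)'$ both give the sum
\[
\left(\begin{array}{cc}4&\sigma\\ \sigma&1\end{array}\right).
\]

\section{Zeros That Determine a Distribution} \label{sec:zeros}

Let $q$ be a random vector in $\R^p$. We identify a complex symmetric
matrix $T$ with the quadratic form $T(q)=q'Tq$. The letters
$\xi,\eta,\zeta$ denote linear forms with complex coefficients, so a
product $\xi\eta$ is a quadratic form. The {\em transform} of $q$ is
\[
\phi(T)=\E\,e^{T(q)}.
\]
It is holomorphic and bounded by one on the convex domain
\[
\Omega=\{T:\ {\rm Re}\,T\mbox{ is negative definite}\},
\]
and it determines the distribution of $qq'$. If $\E\,e^{t|q|^2}<\infty$
for all $t$, then $\phi$ is entire. The Laplace transform of a sum of
independent matrices $q_iq_i'$ is the product of the transforms of the
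$q_i$.

Write $\partial_S$ for the derivative in the direction of a quadratic
form $S$. The {\em gradient} of a holomorphic function $f$ is the
symmetric bilinear form $\nabla f(\xi,\eta)=\partial_{\xi\eta}f$. For a
transform, its matrix is $\E[qq'e^{T(q)}]$. The {\em rank of a zero} of
$f$ is the rank of $\nabla f$ at that zero.

Differentiation in the direction $S$ multiplies the integrand of $\phi$
by $S(q)$. Since $\xi^2\cdot\eta^2=(\xi\eta)^2$, every transform solves
the system
\begin{equation} \label{eq:wave}
(\partial_{\xi^2}\partial_{\eta^2}-\partial_{\xi\eta}^2)\,\phi=0
\qquad\mbox{for all }\xi,\eta.
\end{equation}

\begin{lemma} \label{lem:rigid}
(i) Suppose that $h^jg$ solves (\ref{eq:wave}), where $h$ and $g$ are
holomorphic and $j\ge2$. Then $\nabla h$ has rank at most one wherever
$h=0$ and $g\ne0$.

(ii) Let $\phi$ and $\psi$ be holomorphic solutions of (\ref{eq:wave})
near $T_0$, and let $T_0$ be a zero of $\phi$ of rank at least three.
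If $\psi$ vanishes on the zeros of $\phi$ near $T_0$, then $\psi$ is a
constant multiple of $\phi$ near $T_0$.
\end{lemma}

\Proof
(i) Substitute $h^jg$ into (\ref{eq:wave}), divide by $h^{j-2}$, and
set $h=0$. This gives
$\nabla h(\xi,\xi)\nabla h(\eta,\eta)=\nabla h(\xi,\eta)^2$ for all
$\xi,\eta$, which is the claim.

(ii) In a small neighborhood of $T_0$, the zeros of $\phi$ form a
connected smooth hypersurface $Z$ on which $A=\nabla\phi$ has rank at
least three, and $\psi=g\phi$ with $g$ holomorphic. Let $C=\nabla g$.
At a point of $Z$, Equation~\ref{eq:wave} for $g\phi$ becomes
\begin{equation} \label{eq:KN}
C(\xi,\xi)A(\eta,\eta)+C(\eta,\eta)A(\xi,\xi)=2\,C(\xi,\eta)A(\xi,\eta).
\end{equation}
Choose a basis $\xi_1,\ldots,\xi_p$ in which $A$ is diagonal, with
$r\ge3$ ones followed by zeros. Taking two distinct basis elements in
(\ref{eq:KN}) gives $C_{aa}A_{bb}+C_{bb}A_{aa}=0$. For distinct
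$a,b,c\le r$ we get $C_{aa}=-C_{bb}=C_{cc}=-C_{aa}$, so $C_{aa}=0$.
For $a>r$, taking $b=1$ gives $C_{aa}=0$ as well. Given any $a\ne b$,
choose $c\le r$ different from both, and take $\xi=\xi_a+\xi_b$ and
$\eta=\xi_c$. This gives $C_{ab}=0$.

Thus $\nabla g=0$ on $Z$, and $g$ equals a constant $\gamma$ on $Z$.
The solution $\psi-\gamma\phi=(g-\gamma)\phi$ is divisible by $\phi^2$.
If it were not identically zero, it would equal $\phi^jg_1$ with
$j\ge2$ and $g_1$ not identically zero on $Z$. This contradicts (i).
\qed

\vspace{1ex}
The linear algebra in part (ii) is that of the Beez--Killing theorem,
by which a hypersurface whose second fundamental form has rank at least
three is rigid (e.g., Kobayashi and Nomizu, 1969, Chapter VII).

\begin{theorem} \label{thm:cancel}
Let $q_1,\ldots,q_k$ be independent random vectors in $\R^p$, let
$r_1,\ldots,r_l$ be independent random vectors in $\R^p$, and suppose
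that
\begin{equation} \label{eq:sums}
\sum_{i=1}^k q_iq_i'\ \eqd\ \sum_{j=1}^l r_jr_j'.
\end{equation}
Suppose that the transform of $q_1$ has a zero $T_0$ of rank at least
three, where either $T_0\in\Omega$ or all $k+l$ transforms are entire.
Then $r_jr_j'\eqd q_1q_1'$ for some $j$, and (\ref{eq:sums}) remains
true when these two terms are deleted.
\end{theorem}

\Proof
Let $\phi_i$ and $\psi_j$ be the transforms, so that
$\prod_i\phi_i=\prod_j\psi_j$. Near $T_0$ the zeros of $\phi_1$ form a
connected complex manifold. The product of the $\psi_j$ vanishes on it,
and hence so does one factor $\psi_j$. By Lemma~\ref{lem:rigid} and
analytic continuation, $\psi_j=\gamma\phi_1$ on $\Omega$. Letting
$T\to0$ gives $\gamma=1$. Dividing by this common factor proves the
last assertion. \qed

\section{Unique Factorization} \label{sec:light}

We call $q$ {\em light-tailed} if $\E\exp(|q|^{2+\epsilon})<\infty$ for
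some $\epsilon>0$. By Young's inequality, its transform is then entire
of finite order. We say that $q$ {\em spans three dimensions} if there
is no linear subspace of dimension at most two that contains $q$ almost
surely.

We use three classical facts. An entire function of order at most
$\rho$ with no zeros is the exponential of a polynomial of degree at
most $\rho$ (Hadamard's theorem). A quotient of entire functions of
order at most $\rho$, if it is entire, has order at most $\rho$. If the
exponential of a polynomial is a characteristic function, then the
distribution is normal or a point mass (Marcinkiewicz, 1939).

\begin{lemma} \label{lem:haszero}
If $q$ is light-tailed, $\xi$ is a real linear form, and $\xi(q)^2$ is
not almost surely constant, then $\phi(s\xi^2)=0$ for some $s\in\CC$.
\end{lemma}

\Proof
Otherwise $\E\exp(s\,\xi(q)^2)$ is the exponential of a polynomial in
$s$. The nonnegative and nonconstant variable $\xi(q)^2$ would then be
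normal. \qed

\vspace{1ex}
The harder task is to control the rank of a zero. The next theorem does
this, and it is proven in the appendix.

\begin{theorem} \label{thm:rank}
Let $q$ be a random vector in $\R^3$ that spans three dimensions and
satisfies $\E\,e^{t|q|^2}<\infty$ for all $t$. If its transform has a
zero, then it has a zero of rank three.
\end{theorem}

\begin{theorem}[Unique factorization] \label{thm:uf}
Let $q_1,\ldots,q_k$ be independent light-tailed random vectors in
$\R^p$, let $r_1,\ldots,r_l$ be any independent random vectors in
$\R^p$, and suppose that $\sum_iq_iq_i'\eqd\sum_jr_jr_j'$. Then there
is a bijection between the $q_i$ that span three dimensions and the
$r_j$ that span three dimensions, such that $q_iq_i'\eqd r_jr_j'$ for
corresponding terms. The sums of the remaining terms are equal in
distribution.
\end{theorem}

\Proof
Choose an $\epsilon$ that serves for all the $q_i$. There is a constant
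$c$ with $(\sum_i|q_i|^2)^{1+\epsilon/4}\le c+\sum_i|q_i|^{2+\epsilon}$.
Since $\sum_j|r_j|^2\eqd\sum_i|q_i|^2$, every $r_j$ is light-tailed.
Thus all the transforms are entire, and the hypotheses are symmetric in
the two sums.

Suppose that $q_i$ spans three dimensions. Choose a real $3\times p$
matrix $P$ of norm at most one that maps the linear span of the support
of $q_i$ onto $\R^3$. The vector $Pq_i$ is light-tailed and spans three
dimensions. In particular $(Pq_i)(Pq_i)'$ is not constant, so
Lemma~\ref{lem:haszero} applies to $Pq_i$ for some $\xi$. By
Theorem~\ref{thm:rank}, the transform of $Pq_i$ has a zero $T$ of rank
three. This transform is $T\mapsto\phi_i(P'TP)$, and its gradient is
$P(\nabla\phi_i)P'$. Hence $P'TP$ is a zero of $\phi_i$ of rank at
least three.

Theorem~\ref{thm:cancel} now pairs $q_i$ with some $r_j$ and allows us
to delete both. The distribution of $qq'$ determines the span of the
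support of $q$, so $r_j$ also spans three dimensions. We repeat this
step as long as either sum has a term that spans three dimensions. \qed

\vspace{1ex}
The first example of Section~\ref{sec:reduction} shows that the
exponent $2+\epsilon$ cannot be replaced by $2$. The second shows that
three dimensions cannot be replaced by two.

Theorem~\ref{thm:uf} requires no densities and puts no bound on $k$.
As an illustration, consider a factor model with covariance matrix
$\Sigma=\sum_i\lambda_i\lambda_i'+\sum_a\sigma_a^2e_ae_a'$. A single
$\Sigma$ determines the loadings at best up to rotation, and only when
the factors are few (Anderson and Rubin, 1956). Suppose that the
$\lambda_i$ and $\sigma_a$ vary independently across environments with
light tails, and that each $\lambda_i$ spans three dimensions. Then the
distribution of $\Sigma$ determines the number of factors and the
distribution of every $\lambda_i\lambda_i'$, even if the factors
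outnumber the observed variables.

\section{Distributions with Arbitrary Tails} \label{sec:heavy}

Without a tail condition we can use only the zeros that lie in
$\Omega$. Let $\PP$ be the class of distributions whose transform has a
zero of rank at least three in $\Omega$. If $q$ lies in a subspace,
then $\phi(T)$ depends only on the restriction of $T$ to that subspace,
so membership in $\PP$ can be checked there. The set in condition (c)
of the introduction consists of the pdfs of $\theta_i$ for which the
distribution of $q_i$ is in $\PP$.

\begin{lemma} \label{lem:open}
(i) If holomorphic functions $f_k$ converge uniformly near a zero of
their limit that has rank at least three, then, for large $k$, $f_k$
has a zero of rank at least three nearby. In particular, $\PP$ is open
under weak convergence.

(ii) Let $R$ be a real positive semidefinite form and let $c>0$. Tilt
the distribution of $q$ by the weight $e^{-R(q)}$. If the resulting
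distribution of $cq$ is in $\PP$, then so is the original distribution
of $q$.
\end{lemma}

\Proof
(i) Apply Hurwitz's theorem on a line through the zero along which the
limit has a nonzero derivative. The gradients converge, and rank is
lower semicontinuous. Weak convergence implies bounded pointwise, and
hence locally uniform, convergence of transforms on $\Omega$.
(ii) The new transform is $\phi(c^2T-R)/\phi(-R)$, and $c^2T-R$ lies in
$\Omega$ whenever $T$ does. \qed

\vspace{1ex}
Call a random vector $y$ in $\R^p$ {\em nearly normal} if, after an
invertible linear change of coordinates, $(y_2,\ldots,y_p)$ is normal
(possibly degenerate) and independent of $y_1$. The next proof uses
Hadamard's theorem in the way Hudson (1974) did to characterize
Gaussian states.

\begin{theorem} \label{thm:nonnormal}
Let $y$ be a random vector in $\R^p$, $p\ge2$, that is not nearly
normal. Let $v>0$ be independent of $y$ and have finite moments of all
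orders. Then the distribution of $q=v^{-1/2}(1,y)$ is in $\PP$.
\end{theorem}

\Proof
In Steps I to III we take $v=1$, assume that the distribution of $q$ is
not in $\PP$, and deduce that $y$ is nearly normal. Write
$T(q)=t+z'y+S(y)$ with $S$ quadratic. Then $\phi=e^tF(z,S)$, where
\[
F(z,S)=\E\,e^{z'y+S(y)}
\]
is holomorphic for $z\in\CC^p$ and ${\rm Re}\,S$ negative definite.
Every such $(z,S)$ gives a point of $\Omega$ when $t$ is sufficiently
negative. Let subscripts denote derivatives in $z$, and let
$\delta_{ab}$ be the derivative in $S$ in the direction $y_ay_b$. Then
\begin{equation} \label{eq:heat}
\delta_{ab}F=F_{ab},\qquad\mbox{and}\qquad
\nabla\phi=e^t\left(\begin{array}{cc}F&F_z'\\F_z&F_{zz}\end{array}\right).
\end{equation}

Step I. We find a real $S$ for which $F(\cdot,S)$ has no multiple
factor. Suppose that the analytic set $Y=\{F=0,\ F_z=0\}$ contains a
hypersurface. Near a generic point of it, $F=h^jG$ with $G\ne0$ and
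$dh\ne0$. If $h_z$ vanishes identically on $\{h=0\}$, then this
hypersurface contains an open part of a fiber $S=\mbox{constant}$. This
is impossible, because $F(\cdot,S)$ is the Laplace transform of a
nonzero measure. So we may assume that $h_z\neq0$, and then $F_z=0$
forces $j\ge2$. But now every $\delta_{ab}F$ is divisible by $h^{j-1}$,
while some $F_{aa}$ is not, contrary to (\ref{eq:heat}).

Thus $Y$ has codimension at least two. Write $Y$ as a countable union
of complex manifolds on which the projection to $S$ has constant rank.
On those whose fibers have dimension at least $p-1$, the projection is
not of full rank. Their images lie in countably many complex
submanifolds of positive codimension, and these meet the real forms in
a null set. We can therefore fix a real negative definite $S_0$ such
that every irreducible component of $\{z:F(z,S_0)=0\}$ has a point with
$F_z\ne0$.

Step II. We show that these components are parallel hyperplanes. Take a
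point $z_0$ of a component at which, say, $F_1\ne0$. Near $(z_0,S_0)$
we have $F=hG$, with $G\ne0$ and $h=z_1-\psi(z_2,\ldots,z_p,S)$. By
(\ref{eq:heat}), the rank of $\nabla\phi$ on $\{h=0\}$ is two plus the
rank of the Hessian of $\psi$ in $z$. By our assumption this Hessian
vanishes, so $h$ is affine in $z$. In particular, the component is a
hyperplane $H$. Let $\nu=h_z$, so that $\nu_1=1$. On $H$, near $z_0$,
the first equation of (\ref{eq:heat}) reads
\[
\delta_{ab}h=\nu_a(\log G)_b+\nu_b(\log G)_a .
\]
The left side is affine in $z$. Taking first $a=b=1$ and then $a=1$, we
see that every $(\log G)_b$ is affine on $H$. Hence the restriction of
$F_1=G$ to $H$ is the exponential of a quadratic polynomial near $z_0$.
By analytic continuation, $F_1$ has this form on all of $H$, and so it
has no zero on $H$. Therefore no other component meets $H$. Since the
other components are hyperplanes too, they are parallel to $H$, and
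$F_1$ has no zero on any of them.

Step III. Let $f(s)=F((s,0,\ldots,0),S_0)$. By Step II,
\[
F(z,S_0)=f(\nu'z)\,e^{Q(z)}
\]
with $Q$ entire. If $F(\cdot,S_0)$ has no zeros, this holds with
$\nu=(1,0,\ldots,0)'$. Since $|F(z,S_0)|\le e^{c|z|^2}$, Hadamard's
theorem on each line through the origin shows that $Q$ has degree at
most two.

Now $F(z,S_0)/F(0,S_0)$ is the moment generating function of $y$ under
the tilt $e^{S_0(y)}$. The terms of degree $j\ge3$ in its logarithm are
$c_j(\nu'z)^j$, and they have real coefficients. Either all $c_j$
vanish, and the tilted distribution is normal, or $\nu$ is real. In
both cases, after a real linear change of coordinates, the terms of
degree at least three involve only $z_1$. Replace $y_1$ by its residual
from the linear regression on $y_2,\ldots,y_p$. This keeps that
property and removes the terms $z_1z_b$, $b\geq 2$. Under the tilt,
therefore, $(y_2,\ldots,y_p)$ is normal and independent of $y_1$.
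Undoing the tilt multiplies the distribution by the exponential of a
quadratic form. So, given $y_1$, the vector $(y_2,\ldots,y_p)$ is
normal with a constant covariance matrix and a mean that is affine in
$y_1$. Subtracting the linear part of this mean shows that $y$ is
nearly normal.

Step IV. For general $v$, let $\Lambda(\lambda)=\E\,e^{-\lambda/v}$, and
let $M(\lambda)=-\frac{d}{d\lambda}\log\Lambda$ be the mean of $1/v$
under the tilt $e^{-\lambda/v}$. The variance of $1/(vM)$ under this
tilt is $\frac{d}{d\lambda}(1/M)$. If this derivative were at least
$c>0$ for all large $\lambda$, then $\Lambda(\lambda)$ would be bounded
below by a multiple of $\lambda^{-1/c}$. But
$\Lambda(\lambda)\le j!\,\lambda^{-j}\,\E v^j$ for every $j$. Hence the
variance tends to zero along some sequence $\lambda\to\infty$. The tilt
leaves $y$ independent of $v$ and does not change its distribution.
Along this sequence, the tilted distribution of $M^{-1/2}q$ therefore
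converges weakly to that of $(1,y)$, which is in $\PP$.
Lemma~\ref{lem:open} completes the proof. \qed

\begin{theorem} \label{thm:generic}
Let $D$ be a nonempty open subset of $\R^p$, $p\ge3$. Among all pdfs on
$D$, those in $\PP$ form an open dense set in total variation.
\end{theorem}

\Proof
Openness follows from Lemma~\ref{lem:open}. For density, choose
linearly independent points $a_1,a_2,a_3\in D$ and real positive
definite forms $R$ and $S$ with $R(a_j)=1$ and $S(a_j)=j$. Let $\psi$
be the transform of the uniform distribution on these three points, and
put $T_k=-R+2\pi\sqrt{-1}\,(k+1/3)S$. Then $\psi(T_k+U)=\psi(T_0+U)$
for all $U$ and all integers $k$. Moreover, $T_0$ is a zero of $\psi$
of rank three, because the cube roots of unity sum to zero and the
$a_j$ are independent.

Let $\phi$ be the transform of any pdf on $D$. Under this pdf $S(q)$ is
absolutely continuous, so the Riemann--Lebesgue lemma gives
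$\phi(T_k+U)\to0$ as $k\to\infty$ for every small $U$. The convergence
is bounded, and hence uniform near $U=0$. By Lemma~\ref{lem:open}(i),
the mixture with transform $(1-\epsilon)\phi+\epsilon\psi$ is in $\PP$
for every $\epsilon\in(0,1)$. Since $\PP$ is weakly open, we may spread
each of the three atoms over a small ball in $D$. The result is a pdf
in $\PP$ within distance $\epsilon$ of the given one. \qed

\section{Identification of Gaussian Directed Graphical Models}
\label{sec:ident}

We return to the vectors $q_i$ of Equation~\ref{eq:q}. Under
Assumption~\ref{ass:pdf}, the support of $q_i$ spans a subspace of
dimension $|\Pa_i|+2$. Thus $q_i$ spans three dimensions unless $i$ is
a {\em root}, that is, a node without parents.

\begin{theorem} \label{thm:main}
Let $\M$ and $\M^*$ satisfy Assumptions~\ref{ass:ind}
and~\ref{ass:pdf}. Suppose either that every $q_i$ is light-tailed, or
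that the distribution of $q_i$ is in $\PP$ for every node $i$ of $\M$
that is not a root. If $K\eqd K^*$, then $\M^*$ is a relabeling of
$\M$. If, moreover, $\M$ is acyclic, then $\M^*=\M$.
\end{theorem}

\Proof
By Theorem~\ref{thm:uf} in the first case, and by repeated use of
Theorem~\ref{thm:cancel} in the second, we can pair every non-root
equation of $\M$ with its own equation of $\M^*$ and delete these
pairs. We are left with
\[
\sum_{i\in I}q_iq_i'\ \eqd\ \sum_{j\in J}q_j^*{q_j^*}',
\]
where $I$ is the set of roots of $\M$. On the left, the $(a,j)$ entry
is zero whenever $a$ and $j$ are distinct nodes. If some $j\in J$ had a
parent $a$ in $\M^*$, then the $(a,j)$ entry on the right would be the
sum of $-b^*_{aj}/v^*_j$, which has no atoms, and of variables
independent of it. Such a sum is almost surely nonzero. So $J$ consists
of roots of $\M^*$, and the diagonal entries show that $J=I$. For
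$i\in I$, the $(i,i)$ and $(0,i)$ entries on the left are $1/v_i$ and
$-m_i/v_i$, and likewise on the right. Hence $\theta_i\eqd\theta_i^*$.

We now have a permutation $\pi$ with
$q^*_{\pi(i)}{q^*_{\pi(i)}}'\eqd q_iq_i'$ for all $i$. The family of
$i$ is the set of nodes $a$ for which the $(a,a)$ entry of $q_iq_i'$ is
almost surely nonzero. So the family of $\pi(i)$ in $\M^*$ is the
family of $i$ in $\M$, and equation $\pi(i)$ of $\M^*$ is distributed
as equation $i$ of $\M$ solved for $X_{\pi(i)}$. By
Assumption~\ref{ass:ind}, $\M^*$ is a relabeling of $\M$. Finally,
$\pi(i)$ is either $i$ or a parent of $i$ in $\M$. Every nontrivial
cycle of $\pi$ therefore traces a directed cycle of $\M$, and $\pi$ is
the identity if $\M$ is acyclic. \qed

\vspace{1ex}
The theorem of the introduction follows from Lemma~\ref{lem:ml} and
Theorem~\ref{thm:main}. Condition (a) says that every $q_i$ is
light-tailed. Under condition (b), Theorem~\ref{thm:nonnormal} applies
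with $y=-(m_i,b_i)$. For condition (c), the map $\theta_i\mapsto q_i$
is a diffeomorphism onto an open half-space of dimension $|\Pa_i|+2$,
so Theorem~\ref{thm:generic} applies.

The next corollary identifies the relation that replaces Markov
equivalence.

\begin{corollary}
Two structures admit light-tailed priors that satisfy
Assumptions~\ref{ass:ind} and~\ref{ass:pdf} and give equal marginal
likelihoods for all samples if and only if they have the same families,
counted with multiplicity.
\end{corollary}

\Proof
Necessity follows from Lemma~\ref{lem:ml} and Theorem~\ref{thm:main}.
For sufficiency, give the $\theta_i$ of the first structure independent
pdfs with compact support, and relabel. \qed

\vspace{1ex}
Suppose that $\M$ is as in Theorem~\ref{thm:main}, and that each of
many environments draws its parameters independently from the prior of
$\M$ and supplies only $n+1$ cases. If $\M^*$ is not a relabeling of
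$\M$, then the Kullback--Leibler divergence between the two marginal
likelihoods is positive. By the law of large numbers, the Bayes factor
in favor of $\M$ almost surely grows at least exponentially in the
number of environments.

Variation of the means is not the source of the identification. The
next theorem treats the case in which only $W$ is unknown.
Lemma~\ref{lem:ml} applies to this case without change.

\begin{theorem} \label{thm:zeromean}
Suppose that in both $\M$ and $\M^*$ the intercepts are zero and the
parameters $(b_i,v_i)$ are independent across nodes and have pdfs.
Suppose that every $q_i$ is light-tailed and that no two nodes of $\M$
are each other's only parent. If $W\eqd W^*$, then the conclusions of
Theorem~\ref{thm:main} hold.
\end{theorem}

\Proof
Now $q_i$ lies in $\R^n$, and its support spans $|\Pa_i|+1$ dimensions.
Theorem~\ref{thm:uf} pairs and deletes the equations that have at least
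two parents. The two models retain equally many equations, all
light-tailed and with families of size one or two, and the two products
of transforms remain equal.

We first match the families. By Lemma~\ref{lem:haszero}, the transform
of a root $a$ vanishes on a hyperplane $T_{aa}=\mbox{constant}$. Some
factor of the other product then vanishes on this hyperplane. By
Lemma~\ref{lem:affine} of the appendix, applied to each coordinate
other than the $a$-th, the family of that factor is $\{a\}$. So the two
models have the same roots. The $(a,b)$ entry of the remaining sum has
no atoms if $\{a,b\}$ is a family, and is zero otherwise. So the same
pairs occur as families in the two models. Each occurs once in $\M$ by
hypothesis, and hence, by counting, once in $\M^*$.

Fix such a pair $\{a,b\}$, and let $q$ and $q^*$ be its two vectors,
with transforms $\phi$ and $\psi$. Restrict the products to the forms
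$T(q)=tq_a^2+zq_aq_b+sq_b^2$, where the subscripts now denote
coordinates. Every other factor depends on $t$ alone or on $s$ alone.
Hence $\phi=\psi\,F(t)G(s)$, where $F$ and $G$ are quotients of entire
functions of finite order, positive on the real axis and equal to one
at zero. Neither $\phi$ nor $\psi$ vanishes on a hyperplane where $t$
or $s$ is constant, so $F$ and $G$ have no zeros and no poles. Thus
$\alpha(t)=\frac{d}{dt}\log F$ and $\beta(s)=\frac{d}{ds}\log G$ are
real polynomials.

For real $T$, the $2\times2$ matrices $A=\nabla\log\psi$ and
$A+{\rm diag}(\alpha,\beta)=\nabla\log\phi$ are positive definite,
being second moment matrices under tilted distributions. By
(\ref{eq:wave}),
$(\partial_t\partial_s-\partial_z^2)\log\phi=-\det\nabla\log\phi$, and
likewise for $\psi$. The left sides are equal, so the two matrices have
the same determinant. Adding a nonzero positive semidefinite matrix to
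a positive definite one increases the determinant. Hence, for all real
$t$ and $s$, either $\alpha(t)=\beta(s)=0$ or $\alpha(t)\beta(s)<0$.

Unless $\alpha$ and $\beta$ vanish identically, we may thus assume by
symmetry that $\alpha>0>\beta$ everywhere. Then
$0<\alpha(t)<\partial_t\log\phi$, and the last quantity increases with
$t$. So the polynomial $\alpha$ is bounded as $t\to-\infty$, and it is
constant. Likewise $0<-\beta(s)<\partial_s\log\psi$, and $\beta$ is
constant. Therefore $qq'\eqd q^*{q^*}'+{\rm diag}(\alpha,\beta)$.
Taking determinants confines $q^*$ to a conic, which is impossible
because $q^*$ has a pdf. Hence $\phi=\psi$.

After these pairs are deleted, each root occupies its own diagonal
entry, so the roots are matched as well. The last paragraph of the
proof of Theorem~\ref{thm:main} now applies. \qed

\section{Discussion}

Geiger and Heckerman (2002) showed that the price of having both
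parameter independence and score equivalence is a normal-Wishart prior.
Our results describe what parameter independence gives when score
equivalence is not imposed. For the priors considered here, the
marginal likelihood retains the distribution of every equation. It does
so even when feedback makes the parameters of each single environment
unrecoverable. Normality of the noise is used only in
Lemma~\ref{lem:ml}. If the mean and covariance matrix of each
environment are available, it suffices that the $\varepsilon_i$ be
standardized and uncorrelated.

We have not classified all the exceptional priors, and so our theorems
do not contain the characterization of Geiger and Heckerman, which
needs no condition on the tails. Zeros in $\Omega$ cannot settle every
case: a vector that is zero with probability greater than one half has
a transform with no such zeros. For known means, we have left open the
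case of two nodes that are each other's only parent. We have also
assumed that there are no hidden common causes, and we give no bound on
the number of environments needed.

We end with a remark on the system (\ref{eq:wave}). It is also
satisfied by theta constants, and the irreducibility of theta constants
of genus at least three (Freitag, 1991) is an arithmetic counterpart of
Theorem~\ref{thm:uf}, with the same threshold. It would be valuable to
find all identities $\prod_i\phi_i=\prod_j\psi_j$ among local solutions
of (\ref{eq:wave}), without appeal to zeros. Such a result would be a
full analogue, for precision matrices, of the Skitovich--Darmois
theorem.

\section*{References}

{\small
\begin{description}
\item Anderson, T.~W. and Rubin, H. (1956). Statistical inference in
factor analysis. {\em Proceedings of the Third Berkeley Symposium on
Mathematical Statistics and Probability}, 5, 111--150.

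\item Dhir, A., Power, S., and van der Wilk, M. (2024). Bivariate
causal discovery using Bayesian model selection. {\em International
Conference on Machine Learning}. arXiv:2306.02931.

\item Freitag, E. (1991). {\em Singular Modular Forms and Theta
Relations}. Lecture Notes in Mathematics 1487. Springer.

\item Geiger, D. and Heckerman, D. (2002). Parameter priors for
directed acyclic graphical models and the characterization of several
probability distributions. {\em Annals of Statistics}, 30, 1412--1440.
Corrected version, arXiv:2105.03248.

\item Ghassami, A., Kiyavash, N., Huang, B., and Zhang, K. (2018).
Multi-domain causal structure learning in linear systems. {\em Advances
in Neural Information Processing Systems}, 31.

\item Guo, S., T\'oth, V., Sch\"olkopf, B., and Husz\'ar, F. (2023).
Causal de Finetti: On the identification of invariant causal structure
in exchangeable data. {\em Advances in Neural Information Processing
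Systems}, 36. arXiv:2203.15756.

\item Haavelmo, T. (1944). The probability approach in econometrics.
{\em Econometrica}, 12, supplement.

\item Huang, B., Zhang, K., Gong, M., and Glymour, C. (2019). Causal
discovery and forecasting in nonstationary environments with
state-space models. {\em International Conference on Machine Learning}.
arXiv:1905.10857.

\item Hudson, R.~L. (1974). When is the Wigner quasi-probability
density non-negative? {\em Reports on Mathematical Physics}, 6,
249--252.

\item Kobayashi, S. and Nomizu, K. (1969). {\em Foundations of
Differential Geometry}, Volume II. Interscience.

\item Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P.~O. (2008).
Discovering cyclic causal models by independent components analysis.
{\em Conference on Uncertainty in Artificial Intelligence}.

\item L\'evy, P. (1948). The arithmetical character of the Wishart
distribution. {\em Proceedings of the Cambridge Philosophical Society},
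44, 295--297.

\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de
Gauss. {\em Mathematische Zeitschrift}, 44, 612--618.

\item Masten, M.~A. (2018). Random coefficients on endogenous variables
in simultaneous equations models. {\em Review of Economic Studies}, 85,
1193--1250.

\item Rigobon, R. (2003). Identification through heteroskedasticity.
{\em Review of Economics and Statistics}, 85, 777--792.

\item Rothenh\"ausler, D., Heinze, C., Peters, J., and Meinshausen, N.
(2015). backShift: Learning causal cyclic graphs from unknown shift
interventions. {\em Advances in Neural Information Processing Systems},
28.

\item Shanbhag, D.~N. (1974). An extension of L\'evy's result
concerning indecomposability of the Wishart distribution.
{\em Proceedings of the Cambridge Philosophical Society}, 75, 109--113.

\item Spiegelhalter, D.~J. and Lauritzen, S.~L. (1990). Sequential
updating of conditional probabilities on directed graphical structures.
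{\em Networks}, 20, 579--605.
\end{description}
}

\section*{Appendix}

This appendix proves Theorem~\ref{thm:rank}. The plan is to show that
a hypersurface of zeros of low rank must contain a large affine
subspace, and that the transform of a vector that spans three
dimensions cannot vanish on such a subspace.

Throughout, $\E\,e^{t|q|^2}<\infty$ for all $t$. For a polynomial $P$,
put
\[
L_T(P)=\E\big[P(q)e^{T(q)}\big].
\]
This is an entire function of $T$, and $\partial_SL_T(P)=L_T(SP)$. A
bar denotes conjugation of coefficients, so that $\xi\bar\xi=|\xi|^2$
on $\R^p$.

\begin{lemma} \label{lem:affine}
Let $q$ take values in $\R^p$. Let $V$ be a complex linear space of
quadratic forms that contains $\bar\xi^2$ and contains $\xi\eta$ for
every $\eta$. If $\phi$ vanishes on $T+V$ for some $T$, then $\xi(q)=0$
almost surely.
\end{lemma}

\Proof
Differentiating along $V$ shows that $L_T$ annihilates every product of
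members of $V$. Let $P$ be a product of $2j$ linear forms, $j\ge0$. For
$k\ge2j$, the polynomial $\xi^k\bar\xi^kP$ is a product of members of
$V$: pair each factor of $P$ with a copy of $\xi$, and pair the
remaining factors arbitrarily. Hence the entire function
\[
s\mapsto\E\big[\,|\xi(q)|^2P(q)\,e^{T(q)+s|\xi(q)|^2}\big]
\]
is a polynomial. By dominated convergence it tends to zero as
$s\to-\infty$, so it vanishes, and $L_T(\xi\bar\xi P)=0$. Thus all
derivatives of $U\mapsto L_U(\xi\bar\xi)$ vanish at $T$. Its value at
$U=0$, which is $\E|\xi(q)|^2$, is therefore zero. \qed

\vspace{1ex}
When $\xi$ is a multiple of a real form, the requirement on
$\bar\xi^2$ follows from the other one. We also use the following
observation twice.

\vspace{1ex}
\noindent
$(\ast)$ {\em If $f$ is an entire function of one variable, $f(0)\ne0$,
and $f^{-2}$ is affine near $0$, then $f$ is constant.}
\vspace{1ex}

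\noindent
Indeed, the product of $f^2$ and that affine function equals one
everywhere, so the affine function has no zero.

\vspace{1ex}
\noindent{\bf Proof of Theorem~\ref{thm:rank}:}
The zero set of $\phi$ is a nonempty analytic hypersurface. Near a
generic point of it, $\phi$ is a nonvanishing function times $h^k$,
where $dh\ne0$ and $\nabla h$ has constant rank on the connected
manifold $Z=\{h=0\}$. If this rank is at least two, then $k=1$ by
Lemma~\ref{lem:rigid}(i), and $\nabla\phi$ has the same rank on $Z$.
It remains to exclude the ranks one and two. We shrink $Z$ whenever it
is convenient. Since $q$ spans three dimensions, no nonzero complex
linear form vanishes on $q$ almost surely.

\vspace{1ex}
\noindent{\em Rank one.}
Choose a basis $x,y,w$ of linear forms with $\partial_{x^2}h\ne0$, and
write $T=tx^2+x\zeta+R$, where $\zeta$ is linear and $R$ is quadratic
in $y,w$. Then $Z$ is a graph $t=\psi(\zeta,R)$. We may take
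$h=t-\psi$, and we expand $\phi=h^kg(\zeta,R)+O(h^{k+1})$, where
$g\ne0$. On $Z$ we have $g=\partial_t^k\phi/k!$.

Fix a nonzero $\eta$ in the span of $y$ and $w$. Let the subscripts $z$
and $s$ denote derivatives in the directions $x\eta$ and $\eta^2$. The
rank condition on $\nabla h$, and the coefficient of $h^{k-1}$ in the
equation $\phi_{ts}=\phi_{zz}$, give respectively
\begin{equation} \label{eq:eik}
\psi_s=-\psi_z^2,\qquad g_s+2\psi_zg_z+\psi_{zz}\,g=0.
\end{equation}
For the vector field $D=\partial_s+2\psi_z\partial_z$, these equations
and their $z$-derivatives yield
\[
D\psi_z=0,\qquad D\psi=\psi_z^2,\qquad
D\psi_{zz}=-2\psi_{zz}^2,\qquad Dg=-\psi_{zz}\,g.
\]
By the first two identities, the integral curves of $D$ lift to
straight lines in $Z$, traversed at constant velocity. By the last two,
$D^2(g^{-2})=0$. On such a line $g$ extends to an entire function,
namely $\partial_t^k\phi/k!$. So $g$ is constant on the line by
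$(\ast)$, and $\psi_{zz}=0$.

As $\eta$ is arbitrary, the Hessian of $\psi$ in $\zeta$ vanishes.
Differentiating the first equation of (\ref{eq:eik}) in $\zeta$ now
shows that the gradient of $\psi$ in $\zeta$ does not depend on $R$
either, since the squares $\eta^2$ span the forms $R$. This gradient is
thus constant, and by (\ref{eq:eik}) so is the gradient in $R$. Hence
$Z$ is an open part of a hyperplane, and $\nabla h=aa'$ for a fixed
$a\in\CC^3$. By analytic continuation, $\phi$ vanishes on
$T+\{S:S(a)=0\}$ for any $T\in Z$. Some nonzero real form $\xi$
vanishes on both ${\rm Re}\,a$ and ${\rm Im}\,a$.
Lemma~\ref{lem:affine} gives $\xi(q)=0$ almost surely, a contradiction.

\vspace{1ex}
\noindent{\em Rank two.}
We write $L$ for $L_T$, with $T\in Z$. The tangent space of $Z$ at $T$
is $\{S:L(S)=0\}$. The kernel of $\nabla\phi$ is spanned by a form
$\xi=\xi_T$ that depends holomorphically on $T\in Z$, so
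\begin{equation} \label{eq:ker}
L(\xi\eta)=0\qquad\mbox{for all }\eta.
\end{equation}
We normalize it by $\xi_T(e)=1$ for a fixed vector $e$. For a tangent
vector $S$, let $\delta_S\xi$ be the derivative of $\xi_T$ in the
direction $S$. It vanishes at $e$. The argument has four steps.

Step I. We show that $Z$ contains lines in all the directions
$\xi\zeta$. Differentiating (\ref{eq:ker}) along a tangent vector $S$
gives
\begin{equation} \label{eq:dker}
L(S\xi\eta)+L(\eta\,\delta_S\xi)=0.
\end{equation}
With $\eta=\xi$, this says that $L(\xi^2S)=0$ whenever $L(S)=0$. Hence
there is a holomorphic function $B$ on $Z$ such that
\begin{equation} \label{eq:B}
L(\xi^2S)=B\,L(S)\qquad\mbox{for every quadratic form }S.
\end{equation}
By (\ref{eq:ker}), every form $\xi\zeta$ is tangent to $Z$. For
$S=\xi\zeta$, Equations~\ref{eq:dker} and~\ref{eq:B} show that
$\delta_{\xi\zeta}\xi+B\zeta$ lies in the kernel of $\nabla\phi$.
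Evaluating at $e$, we obtain
\begin{equation} \label{eq:dxi}
\delta_{\xi\zeta}\xi=B\,(\zeta(e)\xi-\zeta).
\end{equation}
Equations~\ref{eq:ker} and~\ref{eq:B} also give $L(\xi^3\eta)=0$ on
$Z$. Differentiating this identity along $\xi\zeta$, and using
(\ref{eq:dxi}) and (\ref{eq:B}), we get
\begin{equation} \label{eq:B2}
L(\xi^4\zeta\eta)=3B\,L(\xi^2\zeta\eta)=3B^2L(\zeta\eta).
\end{equation}

By (\ref{eq:dxi}), $\delta_{\xi^2}\xi=0$. The integral curves of the
vector field $T\mapsto\xi_T^2$ on $Z$ are therefore lines $T+s\xi^2$
along which $\xi$ is constant. Fix $T\in Z$, choose $S$ with
$L_T(S)\ne0$, and consider the entire function
$f(s)=L_{T+s\xi^2}(S)$. For small $s$, Equations~\ref{eq:B}
and~\ref{eq:B2} give $\dot f=Bf$ and $\ddot f=3B^2f$, where dots denote
derivatives in $s$. So $f\ddot f=3\dot f^2$, which says that $f^{-2}$
is affine. By $(\ast)$, $f$ is constant. Hence $B=0$ on $Z$.

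Now (\ref{eq:dxi}) shows that, for every fixed $\zeta$, the integral
curves of $T\mapsto\xi_T\zeta$ are lines. Thus $\phi(T+s\xi\zeta)=0$,
and $L(\xi^j\zeta^j)=0$ for all $j$. Since the $j$-th powers span the
homogeneous polynomials of degree $j$, we have, for all $T\in Z$,
\begin{equation} \label{eq:leaf}
L(\xi^jP)=0\qquad\mbox{for every homogeneous $P$ of degree }j\ge0.
\end{equation}

Step II. We show that $\xi_T$ is not constant. Suppose that it is.
Then $U\mapsto L_U(\xi^2)$ is an entire solution of (\ref{eq:wave}).
It vanishes on $Z$ by (\ref{eq:ker}), and so does its gradient, because
$B=0$. Since $\nabla h$ has rank two, Lemma~\ref{lem:rigid}(i) implies
that this solution is identically zero. Its derivative at $U=0$ in the
direction $\bar\xi^2$ is $\E|\xi(q)|^4$, and we have a contradiction.
We may therefore assume that the differential of $T\mapsto\xi_T$
vanishes nowhere on $Z$.

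Step III. We compute this differential. Fix $T\in Z$. On the plane of
linear forms that vanish at $e$, the gradient $\nabla\phi$ is
nondegenerate. This plane thus has a basis $x,y$ with
$L(x^2)=L(y^2)=0$ and $L(xy)=1$. The tangent space of $Z$ is spanned by
$x^2$, $y^2$, and the forms $\xi\zeta$. Put
\[
\alpha=\delta_{x^2}\xi=\alpha_1x+\alpha_2y,\qquad
\beta=\delta_{y^2}\xi=\beta_1x+\beta_2y.
\]
Define a linear functional $\ell$ on $\CC[x,y]$ as follows. It vanishes
on polynomials of degree at most one, and $\ell(P)=L(\xi^jP)/j!$ when
$P$ is homogeneous of degree $j+2$. Differentiating (\ref{eq:leaf})
along $x^2$ gives $L(\xi^jx^2P)+jL(\xi^{j-1}\alpha P)=0$, that is,
$\ell((x^2+\alpha)P)=0$. In the same way, $\ell((y^2+\beta)P)=0$. So
$\ell$ is a functional on the algebra
$\CC[x,y]/(x^2+\alpha,\ y^2+\beta)$, which is spanned by $1,x,y,xy$.

In this algebra, every $\eta$ in the span of $x$ and $y$ satisfies a
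monic equation of degree four. Consequently
\[
\sum_{j\ge0}\ell(\eta^j)s^j=s^2L_{T+s\xi\eta}(\eta^2)
\]
is a rational function of $s$ whose numerator has degree at most three.
The right side is entire, so it is a polynomial of degree at most
three. Hence $\ell(\eta^4)=0$ for all such $\eta$, and $\ell$ vanishes
on every monomial of degree four. On the other hand, the two relations
give
\[
\ell(x^3)=-\alpha_2,\quad\ell(x^2y)=-\alpha_1,\quad
\ell(xy^2)=-\beta_2,\quad\ell(y^3)=-\beta_1,
\]
and then
\begin{eqnarray*}
&\ell(x^4)=2\alpha_1\alpha_2,\qquad
\ell(x^3y)=\alpha_1^2+\alpha_2\beta_2,\qquad
\ell(x^2y^2)=\alpha_1\beta_2+\alpha_2\beta_1,&\\
&\ell(xy^3)=\beta_2^2+\alpha_1\beta_1,\qquad
\ell(y^4)=2\beta_1\beta_2.&
\end{eqnarray*}
These five numbers are zero. The first two imply $\alpha_1^3=0$, the
last two imply $\beta_2^3=0$, and the third then gives
$\alpha_2\beta_1=0$. After interchanging $x$ and $y$ if necessary, we
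have $\beta=0$ and $\alpha=\alpha_2y$ with $\alpha_2\ne0$. Thus, at
every point of $Z$, the differential of $T\mapsto\xi_T$ has rank one,
its image is the line $\CC y$, and its kernel is
\[
V=\{\xi\zeta+cy^2:\ \zeta\mbox{ a linear form},\ c\in\CC\}.
\]

Step IV. By the constant rank theorem, the values $\xi_T$ locally fill
a smooth curve, and $\CC y$ is its tangent line at $\xi_T$. So $V$
depends on $T$ only through $\xi_T$. A level set of $\xi_T$ then has
the constant tangent space $V$, and it is locally an open part of
$T+V$. By analytic continuation, $\phi$ vanishes on all of $T+V$.

If $\bar\xi$ lies in the span of $\xi$ and $y$, then $\bar\xi^2\in V$,
and Lemma~\ref{lem:affine} gives the contradiction $\xi(q)=0$.
Otherwise $\xi,\bar\xi,y$ is a basis of the linear forms. Every
quadratic monomial in this basis lies in $V$ or in $\bar V$, so
$V+\bar V$ is the space of all quadratic forms. Write
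$T-\bar T=S_1+\bar S_2$ with $S_1,S_2\in V$, and put $S=(S_1-S_2)/2$.
Then $S-\bar S=T-\bar T$, so $T-S$ is a real point of $T+V$. But $\phi$
is positive at every real point. This contradiction excludes rank two
and completes the proof. \qed

\end{document}
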